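# A Sharp Threshold for Identifying Overlapping Temporal Communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many overlapping communities can be recovered from an evolving network. There are $n$ nodes and $r$ random communities of expected size $K$, and a membership lasts $m$ steps on average. At each step we observe how many communities each pair of nodes shares, at noise level $\sigma$. For polynomially large $K/\sigma^2$, $m\gg\log(n/K)$, and a long enough polynomial horizon, exact recovery of the whole evolution has a sharp threshold at
$$r^*=\frac{n^2m}{4K}\cdot\frac{\log (K/\sigma^2)}{\log (m^2n/K)} .$$
No seed, pure node or rank condition is needed. Without noise, $r^*$ exceeds the limit for communities that never change by a factor of order at least $m/\log m$, and it can be an arbitrarily large power of $n$. Turnover therefore reveals structure that no amount of static data can reveal.

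## I. Introduction

Groups in real networks overlap, and their members come and go. Chen, Kawadia and Urgaonkar [1] proposed treating these two features together. They encode a family of communities, called a cover, by the matrix $Y=UU^\top$ of shared memberships. They then estimate a slowly varying sequence of such matrices and factorize each one. Their thesis is that some structure becomes identifiable only through the combination of overlap and time. They support it with experiments. Their theorem concerns disjoint communities that never change, where time serves only to average out noise.

We ask how much overlap time can resolve. Averaging has a firm limit. If the cover is frozen, infinitely many snapshots reveal at most $Y$, which holds $O(n^2\log n)$ bits. The cover is therefore lost once a typical node belongs to many more than $n\log n$ communities.

We show that turnover removes this limit, and we find the limit that replaces it. When a node joins a community, its row of $Y$ gains the indicator vector of that community. The increments of $Y$ thus carry information that $Y$ does not. Near the threshold, each row receives at least order $n$ such contributions per step, and the vectors being added are themselves unknown and drifting. Nevertheless, the entire history can be recovered precisely when memberships generate entropy more slowly than the observations can convey it.

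**Our approach:** We first study *tracking*, where the previous cover is known. We assign one number $\Delta$ to each wrong update. We show that the update fits the data with probability at most about $e^{-n\Delta/2}$, and that it has a description of length proportional to $\Delta$. The two rates match at $r^*$. We then remove the assumption of a known start. The initial cover has finite entropy, so an observer who does not know it must eventually predict the network almost as well as one who does. A cumulant computation shows that such predictions determine the cover.

**Remark on terminology:** Logarithms are natural and limits are as $n\to\infty$. An event is *very likely* if it fails with probability $n^{-\omega(1)}$.

## II. Related Work

Evolutionary clustering [2] balances fit against temporal smoothness, and [1] extends it to overlaps. The theory of dynamic block models, for example [3], [4], concerns a few disjoint communities. In those models drift is an obstacle, since it limits how many snapshots can be pooled.

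The closest results concern static covers. Kueng and Tropp [5] and Chen, Song, Tao and Zhang [6] recover a binary $U$ from $UU^\top$ when $U$ has full column rank, so $r\le n$. Bresler, Guo, Polyanskiy and Yao [7] find the threshold exponent for recovering a random hypergraph with hyperedges of constant size from its weighted projection. There most pairs share no hyperedge, and the threshold also agrees with an entropy count. Near our threshold the communities have polynomial size, every pair shares polynomially many of them, and no single projection determines the cover.

Observing dynamics is known to make Markov random fields computationally easier to learn [8]. The gain here is information-theoretic. The increments of $Y$ resemble samples in dictionary learning [9], with a dictionary that drifts.

Our proof borrows several ideas. Lemma 3 adapts the phase-encoding argument of Rao and Yehudayoff [10] to a continuous measure. Weighing small-ball probabilities against a count of structured objects follows inverse Littlewood–Offord theory [11]. Lemma 1 uses Ginibre's argument [12]. The passage from predictions to states follows the notion of observability in nonlinear filtering [13]. Recovering sets from their higher-order intersections appears in [14].

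## III. Formulation and Algorithm

### A. Cover Matrix

As in [1], a cover is a matrix $U\in\{0,1\}^{n\times r}$, with $U_{ik}=1$ when node $i$ is in community $k$. Its cover matrix is $Y=UU^\top$. Put $\theta=K/n$.

**Definition 1 (Evolving Cover Model).** The entries of $U^0,\dots,U^T$ are independent stationary Markov chains on $\{0,1\}$. In each step a member leaves with probability $1/m$, and a non-member joins with probability $a=\theta/((1-\theta)m)$. Each entry is thus Bernoulli$(\theta)$.

**Definition 2 (Observations).** Given the covers, we observe $A^t_{ij}$ independently for all $t$ and $i<j$, through one of three channels. Each has a *noise level* $\sigma\ge1$.

1. *Exact counts:* $A^t_{ij}=Y^t_{ij}$. We set $\sigma=1$.
2. *Gaussian noise:* $A^t_{ij}\sim N(Y^t_{ij},\sigma^2)$.
3. *Unweighted graphs:* at step $t$ we see $M$ independent graphs. Each contains the edge $ij$ with probability $\frac12+(Y^t_{ij}-r\theta^2)/w$, truncated to $[\frac14,\frac34]$. Here $w\ge(1+\theta\sqrt r)\log^2n$, and $\sigma=\max(1,w/\sqrt M)$.

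All parameters are known. *Exact recovery* means outputting $U^0,\dots,U^T$ up to one column permutation common to all times.

### B. Overlapping Temporal Community Detection

Fix $\varepsilon\in(0,1)$ and set
$$r^*=\frac{n^2m\log(K/\sigma^2)}{4K\log(m^2/\theta)},\qquad s=\Big(1-\frac\varepsilon2\Big)\frac{r^*\theta}{m},\qquad b=\frac{4K}{m}+\log^2n .$$
Call a matrix in $\{-1,0,1\}^{n\times r}$ *admissible* if each row has at most $s$ entries $+1$ and at most $s$ entries $-1$, and each column has at most $b$ nonzero entries.

**Tracking:** Given a cover $U$ and the observation $A$ at an adjacent time, solve
$$\min_{V\in\{0,1\}^{n\times r}}\ \sum_{i<j}\big(A_{ij}-(VV^\top)_{ij}\big)^2\quad\text{s.t. } V-U\text{ is admissible}.\tag{1}$$
Like the online formulation in [1], this optimizes snapshot quality under a smoothness constraint.

**Starting:** At a deterministic time $t_0$, chosen in Appendix C, sample a cover from the posterior law of $U^{t_0}$ given $A^0,\dots,A^{t_0}$. Then apply (1) repeatedly, forward and backward in time.

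### C. Remarks on Our Method

We do not know how to perform either step in polynomial time. For tracking there is a fast substitute. For each $(i,k)$, let $(x_j)_{j\ne i}$ be the vector $(U_{jk})_{j\neq i}$ minus its mean. Add to $U_{ik}$ the integer nearest to
$$\frac{1}{\|x\|^2}\sum_{j\ne i}\big(A_{ij}-(UU^\top)_{ij}\big)\,x_j .\tag{2}$$
This takes $O(n^2r)$ operations per step.

## IV. Theoretical Analysis

Throughout, $\delta\in(0,1)$ is fixed, $r$ and $T$ are bounded by polynomials in $n$, and
$$n^\delta\sigma^2\le K\le n/3,\qquad \frac{m}{\log(n/K)}\to\infty,\qquad m\le n^{1/\delta}.\tag{3}$$

**Theorem 1.** *There is $c=c(\delta)$ such that the following holds for all three channels and every fixed $\varepsilon\in(0,1)$.*

*(a) If $r\le(1-\varepsilon)r^*$ and $T\ge n^c$, the method of Section III-B achieves exact recovery with probability tending to $1$.*

*(b) If $r\ge(1+\varepsilon)r^*$ and $T\ge1$, every method achieves exact recovery with probability tending to $0$, even if it is given $U^0$.*

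For comparison we record the counting bound for frozen covers. Let $H(\theta)$ be the binary entropy, and put $r_0=n\log K/(4H(\theta))$.

**Theorem 2.** *Suppose instead that $U^t=U^0$ for all $t$. If $r\ge(1+\varepsilon)r_0$, every method achieves exact recovery with probability tending to $0$, however many snapshots it sees.*

**Theorem 3.** *In the evolving model, if $r=o\big(n^2m/(K\log n)\big)$, then rule (2) applied to $(U^t,A^{t+1})$ very likely returns $U^{t+1}$.*

The proofs are in the Appendix.

**Remark on Theorem 1:** The threshold is an entropy balance. In one step about $nr\theta/m$ memberships begin, each costing $\log(m/\theta)$ nats to specify. About as many end, each costing $\log m$. Near the threshold, each of the $\binom n2$ observations conveys about $\frac12\log(K/\sigma^2)$ new nats. Equating the two totals gives $r^*$. The main content of the theorem is that the map $U\mapsto UU^\top$ loses nothing to first order, despite its rotational symmetry.

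**Remark on the gain from turnover:** With exact counts,
$$\frac{r^*}{r_0}=\frac{m\,H(\theta)}{\theta\log(m^2/\theta)}\ \ge\ \frac{m}{1+2\log m}.$$
If $K\le n^{1-\delta}$ and $m=n^{o(1)}$, the ratio is $(1+o(1))m$. If $m\gg K$, then $r^*\gg n^2$, so there are more recoverable communities than pairs of nodes. The fast rule (2) tracks up to a polylogarithmic factor of $r^*$.

## V. Application to Unweighted Networks

Consider ordinary adjacency matrices whose cover changes once every $M$ snapshots, so that a membership lasts $\tau=mM$ snapshots on average. Let $K$ and $m$ satisfy (3) with $\sigma=1$. Take $M=\lceil mn^{2\delta}\rceil$ and $w=(1+\theta\sqrt r)\log^2n$.

For $r\le n^2m/K$ we have $w^2\le4Km\log^4n$. Hence (3) also holds at the noise level of the third channel, and $r^*=\Theta(n^2m/K)$. Theorem 1 then gives exact recovery with each node in
$$\Theta(nm)=\Theta\big(n^{1-\delta}\sqrt\tau\,\big)$$
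communities at once. For a frozen cover, Theorem 2 caps this number at $O(n\log n)$, whatever the number of snapshots.

## VI. Conclusion

Time does more for overlapping community detection than reduce noise. The number of identifiable communities is governed by the entropy *rate* of the memberships, and Theorem 1 gives the exact constant. Two questions remain open: the shortest horizon that suffices, and how close to $r^*$ a polynomial-time method can come without a known start.

## Appendix

Put $C=\frac12\log(K/\sigma^2)$. From (3) we get
$$C=\Theta(\log n),\quad s=\Omega(n),\quad s\log\frac{m^2}{\theta}=\Big(1-\frac\varepsilon2\Big)\frac{nC}{2},\quad b\log\frac m\theta=o(K).\tag{4}$$

For the positive results we assume that $A^t=Y^t+Z^t$, where, given the covers, the entries $Z^t_{ij}$ are independent and centered, have a law depending only on $Y^t_{ij}$, and satisfy $\mathbb E e^{xZ^t_{ij}}\le e^{x^2\sigma^2/2}$ for all $x$.

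The first two channels have this form. In the third, replace the empirical edge frequency $f$ by $r\theta^2+w(f-\frac12)$. By Hoeffding's lemma this has the required form unless truncation occurs. Redefine the output to be $Y^t_{ij}$ in that case. By Bernstein's inequality, this modification very likely changes no observation.

### A. Fast Algorithm: Proof of Theorem 3

Write $U=U^t$, $U'=U^{t+1}$, $D=U'-U$ and $s_1=r\theta/m+\log^2n=o(n/\log n)$. Condition on row $i$ and column $k$ of both $U$ and $U'$. The following are very likely:

- row $i$ has at most $4s_1$ changes and at most $2ms_1$ memberships;
- column $k$ has at most $b$ changes;
- $\|x\|^2=(1+o(1))(1-\theta)K$.

The sum in (2) equals
$$\sum_{j\neq i}\sum_l\,(U'_{il}U'_{jl}-U_{il}U_{jl})\,x_j+\sum_{j\ne i}Z_{ij}x_j .$$
The terms with $l=k$ contribute $D_{ik}\|x\|^2+O(b)$. The terms with $l\ne k$ are independent and bounded by $1$. Their means $\theta D_{il}x_j$ sum to zero. Their total variance is at most
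$$\big(4s_1\theta+2ms_1\cdot2\theta/m\big)\|x\|^2=8s_1\theta\|x\|^2.$$
By Bernstein's inequality, their sum exceeds $\|x\|^2/5$ in absolute value with probability $e^{-\Omega(\min(n/s_1,K))}$. The noise sum does so with probability $e^{-\Omega(K/\sigma^2)}$. So (2) very likely rounds to $D_{ik}$ for every $(i,k)$. ∎

### B. Proof of Theorem 1(a): Tracking

**Proposition 1.** *If $r\le(1-\varepsilon)r^*$, then $U'=U^{t+1}$ is very likely the unique solution of (1) for the input $(U^t,A^{t+1})$.*

Let $D=U'-U^t$. Its entries are independent, and equal each of $\pm1$ with probability $\theta/m$. By (4) and Chernoff's bound, $D$ is very likely admissible. We condition on an admissible $D$. The entries of $U'$ outside the support of $D$ are then independent Bernoulli$(\theta')$, where
$$\theta'=\frac{\theta(1-1/m)}{1-2\theta/m}\in[\theta/2,\theta].$$

Write a competing solution as $V=U'+E$. Then $E\in\{-1,0,1\}^{n\times r}$ and $D+E$ is admissible. Call such an $E$ a *candidate*, and give it the weight
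$$W(E)=\theta^{\,\#\{(i,k):\ D_{ik}=0,\ E_{ik}=-1\}} .$$

Let $\beta=\theta/2$, let $\gamma$ be the law $N(0,I_n/(4\sigma^2))$, and let $e_1,\dots,e_r$ be the columns of $E$. For $F\subseteq[r]$, define a number $\Delta_E(F)$ and a probability measure $\nu_F$ on $\mathbb R^n$ by
$$\frac{d\nu_F}{d\gamma}(\xi)=\exp\Big(\Delta_E(F)-\beta\sum_{k\in F}\big(1-\cos\langle e_k,\xi\rangle\big)\Big).$$
The function $\Delta_E(F)$ is nondecreasing in $F$ and vanishes at $\emptyset$. Write $\Delta_E=\Delta_E([r])$. The definition gives
$$\mathrm{KL}(\nu_F\,\|\,\gamma)\le\Delta_E.\tag{5}$$
For $k\notin F$, the inequalities $-\log x\ge1-x$ and $1-e^{-x}\ge x/2$ on $[0,1]$ give
$$\Delta_E(F\cup\{k\})-\Delta_E(F)\ \ge\ \frac\beta2\,\mathbb E_{\nu_F}\big[1-\cos\langle e_k,\xi\rangle\big].\tag{6}$$

**Lemma 1.** *If each $k\in[r]$ lies in at least $n'$ of the sets $F_1,\dots,F_n$, then $\sum_j\Delta_E(F_j)\ge n'\Delta_E$.*

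*Proof.* We first show that $\Delta_E(\cdot)$ is submodular. Give each column its own coefficient $\beta_k\ge0$. The mixed derivative of $\Delta_E$ in $\beta_k$ and $\beta_l$ is minus the covariance of $\cos\langle e_k,\xi\rangle$ and $\cos\langle e_l,\xi\rangle$ under the tilted measure.

Express this covariance using independent $\xi,\xi'\sim\gamma$. The vectors $u=(\xi+\xi')/2$ and $u'=(\xi-\xi')/2$ are independent and identically distributed. The covariance is a positive multiple of
$$\mathbb E\Big[f(u)f(u')\exp\Big(2\sum_p\beta_p\cos\langle e_p,u\rangle\cos\langle e_p,u'\rangle\Big)\Big],\qquad f(u)=\sin\langle e_k,u\rangle\sin\langle e_l,u\rangle .$$
Expanding the exponential gives a sum of squares with nonnegative coefficients. So the mixed derivatives are nonpositive, which proves submodularity.

Consequently $\Delta_E(F)\ge\sum_{k\in F}\big(\Delta_E([k])-\Delta_E([k-1])\big)$. These increments are nonnegative and sum to $\Delta_E$ over $k\in[r]$. Sum the inequality over $F=F_1,\dots,F_n$. ∎

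**Lemma 2.** *Let $E$ be a candidate. The probability that $U'+E$ is binary and has objective value in (1) no larger than that of $U'$ is at most $W(E)\,e^{-(n/2-b)\Delta_E}$.*

*Proof.* Let $S$ be the union of the supports of $D$ and $D+E$. It contains the support of $E$ and has at most $2b$ entries in each column. The event that $V=U'+E$ is binary depends only on the entries of $U'$ in $S$, and it has probability at most $W(E)$. Condition on those entries.

Put $\Gamma_{ij}=(VV^\top-U'U'^\top)_{ij}$ for $i<j$. The objective at $V$ is no larger than at $U'$ exactly when $\langle Z,\Gamma\rangle\ge\|\Gamma\|^2/2$. Given $U'$, this has probability at most
$$e^{-\|\Gamma\|^2/(8\sigma^2)}=\mathbb E_\Theta\exp\Big(\mathrm i\sum_{i<j}\Theta_{ij}\Gamma_{ij}\Big),$$
where the $\Theta_{ij}=\Theta_{ji}$, $i<j$, are independent $N(0,1/(4\sigma^2))$. The phase is affine in $U'$:
$$\sum_{i<j}\Theta_{ij}\Gamma_{ij}=\sum_{j,k}U'_{jk}\sum_{i\ne j}\Theta_{ij}E_{ik}+\sum_{i<j}\Theta_{ij}(EE^\top)_{ij}.$$

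A Bernoulli$(\theta')$ variable $B$ satisfies
$$|\mathbb Ee^{\mathrm ixB}|^2=1-2\theta'(1-\theta')(1-\cos x)\le e^{-\beta(1-\cos x)}.$$
Let $F_j=\{k:(j,k)\notin S\}$. Averaging over the entries of $U'$ outside $S$ bounds the conditional probability by $\mathbb E_\Theta\prod_jG_j^{1/2}$, where
$$G_j=\exp\Big(-\beta\sum_{k\in F_j}\Big(1-\cos\sum_{i\ne j}\Theta_{ij}E_{ik}\Big)\Big).$$

Finner's inequality [15] states that $\mathbb E\prod_jG_j^{1/2}\le\prod_j(\mathbb EG_j)^{1/2}$ for nonnegative functions of independent variables, provided each variable enters at most two of the functions. Here $\Theta_{ij}$ enters only $G_i$ and $G_j$.

Since $E_{jk}=0$ for $k\in F_j$, we have $\mathbb EG_j=e^{-\Delta_E(F_j)}$. Now apply Lemma 1 with $n'=n-2b$. ∎

The next lemma says that a vector with a large Fourier coefficient can be predicted, apart from a few coordinates that do not depend on the vector. Put $v=(\log^2n)/K$.

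**Lemma 3.** *Let $\nu$ be one of the measures $\nu_F$, and let $\xi\sim\nu$. There are a set $B(\xi)\subseteq[n]$ and predictors $\hat y_i(\xi,y_{i+1},\dots,y_n)\in\{-1,0,1\}$, defined from $\nu$ alone, with the following properties.*

*(i) $\mathbb E|B(\xi)|\le(1+o(1))\,\mathrm{KL}(\nu\|\gamma)/C$.*

*(ii) For $y\in\{-1,0,1\}^n$, let $X$ be the number of $i\notin B(\xi)$ with $\hat y_i\ne y_i$. Then $\mathbb E\min(1,vX)\le4\,\mathbb E[1-\cos\langle y,\xi\rangle]$.*

*Proof.* Put $i\in B(\xi)$ if $\mathbb E[\sin^2(2\xi_i-\alpha)\mid\xi_{<i}]\le16v$ for some $\alpha$.

(i) If $i\in B(\xi)$, Markov's inequality shows that the conditional law of $\xi_i$ gives mass at least $1-1/\log n$ to the set
$$\{z:|\sin(2z-\alpha)|\le4\sqrt{v\log n}\}.$$
This set consists of intervals of length $O(\sqrt{v\log n})$ spaced $\pi/2$ apart. Its measure under $N(0,1/(4\sigma^2))$ is therefore $O(\sigma\sqrt{v\log n})=O(e^{-C}\log^{3/2}n)$. So the conditional law has divergence at least $C-O(\log\log n)$ from this Gaussian. The chain rule for divergence gives (i).

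(ii) Let
$$g_i=\mathbb E\Big[\exp\Big(\mathrm i\sum_{l>i}y_l\xi_l\Big)\,\Big|\,\xi_{\le i}\Big],$$
and let $\psi_i$ be its argument, taken to be $0$ if $g_i=0$. For $z\in\{-1,0,1\}$ put
$$\phi_i(z)=\min_\alpha\mathbb E\big[\sin^2(z\xi_i+\psi_i-\alpha)\mid\xi_{<i}\big].$$
This function depends only on $\xi_{<i}$ and $y_{>i}$. Let $\hat y_i$ be its smallest minimizer.

Suppose $\phi_i(z)<v$ and $\phi_i(z')<v$ with $z\ne z'$. Since $|\sin(x-x')|\le|\sin x|+|\sin x'|$, some $\alpha$ satisfies
$$\mathbb E[\sin^2((z-z')\xi_i-\alpha)\mid\xi_{<i}]<4v.$$
As $|z-z'|\in\{1,2\}$ and $\sin^22x\le4\sin^2x$, it follows that $i\in B(\xi)$. Hence every index counted by $X$ has $\phi_i(y_i)\ge v$.

With $\alpha=\psi_{i-1}$ we have
$$|g_{i-1}|=\mathbb E\big[\,|g_i|\cos(y_i\xi_i+\psi_i-\alpha)\mid\xi_{<i}\big].$$
Cauchy–Schwarz gives $|g_{i-1}|^2\le(1-\phi_i(y_i))\,\mathbb E[|g_i|^2\mid\xi_{<i}]$. Iterating, with $g_n=1$,
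$$|g_0|^2\le\mathbb E\prod_i\big(1-\phi_i(y_i)\big)\le\mathbb Ee^{-vX}.$$
Finally, use $\min(1,x)\le2(1-e^{-x})$ and $1-|g_0|^2\le2(1-\operatorname{Re}g_0)$. ∎

**Lemma 4.** *For large $n$ there is a probability distribution $q$ on $\{-1,0,1\}^{n\times r}$ such that every candidate satisfies*
$$\log\frac{W(E)}{q(E)}\le\Big(1-\frac\varepsilon3\Big)\frac n2\,\Delta_E+1 .$$

*Proof.* **Entry costs.** Define a law $p_{ik}$ on $\{-1,0,1\}$ as follows. It is uniform if $D_{ik}\ne0$. Otherwise it gives mass $\theta/m$ to each of $\pm1$.

For a candidate $E$, let $c_{ik}$ be $-\log p_{ik}(E_{ik})$ plus the logarithm of the factor that entry $(i,k)$ contributes to $W(E)$. On the support of $D$ we have $c_{ik}=\log3$. Elsewhere $c_{ik}$ equals $\log(m/\theta)$ if $E_{ik}=1$, equals $\log m$ if $E_{ik}=-1$, and is at most $3\theta/m$ if $E_{ik}=0$. So $0\le c_{ik}\le\ell:=\log(m/\theta)$. Admissibility and (4) give
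$$\sum_kc_{ik}\le h:=s\Big(\log\frac{m^2}\theta+6\Big)=\Big(1-\frac\varepsilon2+o(1)\Big)\frac{nC}2,\qquad\sum_ic_{ik}=o(K).\tag{7}$$
All error terms in this proof are uniform in $D$ and $E$.

**The distribution.** Let $\rho=1/(10nr)$. We generate the columns in a uniformly random order. To generate column $k$, let $F$ be the set of columns already generated. These determine $\nu_F$. Draw a fresh $\xi\sim\nu_F$, and then do one of two things.

- With probability $\rho$, draw every entry independently from $p_{ik}$.
- Otherwise go through $i=n,\dots,1$, using Lemma 3 for $\nu_F$. If $i\in B(\xi)$, draw the entry from $p_{ik}$. If not, output $\hat y_i$ with probability $1-2\rho$ and each other value with probability $\rho$.

Let $q$ be the law of the resulting matrix.

**The cost of a column.** Fix a candidate $E$. Given the order and $\xi$, define the cost of column $k$ as the logarithm of its factor in $W(E)$, minus the logarithm of the probability of generating $e_k$ after the earlier columns of $E$. By Jensen's inequality, $\log(W(E)/q(E))$ is at most the expected total cost.

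Let $X_k$ be the count $X$ of Lemma 3 for $y=e_k$. The first option bounds the cost by
$$\sum_ic_{ik}+\log(1/\rho)=o(K).$$
The second bounds it by
$$\sum_{i\in B(\xi)}c_{ik}+X_k\log(1/\rho)+1/r.$$
Use the first when $vX_k\ge1$ and the second otherwise. Since $\log(1/\rho)/v=o(K)$, the cost is at most
$$\sum_{i\in B(\xi)}c_{ik}+o(K)\min(1,vX_k)+\frac1r.\tag{8}$$

**The second term of (8).** By Lemma 3(ii) and (6),
$$\mathbb E_\xi\min(1,vX_k)\le\frac8\beta\big(\Delta_E(F\cup\{k\})-\Delta_E(F)\big).$$
These bounds telescope in every order. The second terms therefore total $o(K/\beta)\Delta_E=o(n)\Delta_E$.

**The first term of (8).** Consider the stage at which a set $R_u$ of $u$ columns remains. Given $R_u$, the next column is uniform in $R_u$ and independent of $\xi$. By Lemma 3(i) and (5), the expected first term at this stage is at most
$$(1+o(1))\frac{\Delta_E}{C}\cdot\frac1u\,\mathbb E\max_i\sum_{k\in R_u}c_{ik}.$$

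The set $R_u$ is a uniform $u$-subset of $[r]$. By [16, Theorem 4], a convex function of a sum sampled without replacement has mean no larger than under sampling with replacement. With $\eta=1/\log n$ and (7), this gives
$$\mathbb E\exp\Big(\frac\eta\ell\sum_{k\in R_u}c_{ik}\Big)\le\exp\Big((e^\eta-1)\frac{uh}{r\ell}\Big).$$
Summing over $i$ and taking logarithms,
$$\mathbb E\max_i\sum_{k\in R_u}c_{ik}\le(1+\eta)\frac{uh}r+\frac{\ell\log n}\eta .$$
Divide by $u$ and sum over $u\le r$. The result is $(1+\eta)h+O(\log^4n)=(1+o(1))h$. By (7), the first terms total at most $(1-\varepsilon/2+o(1))\,n\Delta_E/2$.

The third terms of (8) total $1$. Adding the three contributions proves the lemma. ∎

*Proof of Proposition 1.* Let $E\ne0$. Applying (6) with $F=\emptyset$ to a nonzero column gives
$$\Delta_E\ge\frac\beta2\big(1-e^{-1/(8\sigma^2)}\big)\ge\frac{\theta}{64\sigma^2}.$$
Since $b=o(n)$, Lemmas 2 and 4 bound the failure probability given $D$ by
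$$\sum_{E\neq0}e\,q(E)\,e^{-\varepsilon n\Delta_E/7}\le\exp\Big(1-\frac{\varepsilon K}{448\,\sigma^2}\Big)=n^{-\omega(1)}.\qquad∎$$

### C. Proof of Theorem 1(a): Starting

Here $r\le r^*\le n^{2+1/\delta}$, and all constants depend only on $\delta$. Choose a constant integer $d$ with $n^{2+1/\delta}\,n^{-d\delta/3}<1$. Call a cover *generic* if, for each $k$, some polynomial $f_k$ of degree at most $d$ equals $1$ on column $k$ and $0$ on all other columns. For $S\subseteq[n]$, let $Y_S(U)$ be the number of communities of $U$ that contain $S$.

**Lemma 5.** *The cover $U^t$ is very likely generic. If $U$ is generic, $V\in\{0,1\}^{n\times r}$, and $Y_S(V)=Y_S(U)$ for all $|S|\le2d+1$, then $V$ is a column permutation of $U$.*

*Proof.* Let $x_k$ be column $k$ of $U^t$ minus $\theta\mathbf 1$. By Bernstein's inequality, it is very likely that $\|x_k\|^2\ge K/2$ and $|\langle x_k,x_l\rangle|\le\sqrt K\log n$ for all $k\ne l$. The normalized inner products are then at most $n^{-\delta/3}$ in absolute value. So the Gram matrix of the normalized tensors $x_k^{\otimes d}$ is strictly diagonally dominant, and these tensors are linearly independent. A dual basis gives the polynomials $f_k$.

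For the second claim, the hypothesis implies that every polynomial of degree at most $2d+1$ has the same sum over the columns of $V$ as over those of $U$. Apply this to $f_k^2$, and to $f_k^2$ times the Hamming distance to column $k$ of $U$. That distance is an affine function on $\{0,1\}^n$. The two sums are $1$ and $0$, so column $k$ of $U$ occurs in $V$. The $r$ columns of $U$ are distinct, so they exhaust $V$. ∎

Let $P_U$ be the law of $(A^{t+1},A^{t+2})$ given $U^t=U$.

**Lemma 6.** *There is $c_1$ such that $\mathrm{TV}(P_U,P_V)\ge n^{-c_1}$ whenever $U$ is generic and $V\in\{0,1\}^{n\times r}$ is not a column permutation of $U$.*

*Proof.* Let $G$ be a product of at most $2d$ distinct observations. Its second moment is $n^{O(1)}$ under both laws, and by Cauchy–Schwarz,
$$|\mathbb E_UG-\mathbb E_VG|^2\le2\,\mathrm{TV}(P_U,P_V)\,\big(\mathbb E_UG^2+\mathbb E_VG^2\big).$$
It suffices to find such a $G$ whose two means differ by at least $n^{-O(1)}$.

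Take a smallest $S$ with $Y_S(U)\ne Y_S(V)$. By Lemma 5, $1\le|S|\le2d+1$. Put $\lambda=1-a-1/m$, so that
$$\mathbb E[U^{t+u}_{ik}\mid U^t=U]=\theta+\lambda^u(U_{ik}-\theta).$$

*Case $|S|=1$.* For some $i\ne j$, the integer $Y_{\{i\}}+Y_{\{j\}}$ differs between $U$ and $V$. Direct expansion gives
$$\mathbb E_U\big[A^{t+2}_{ij}-\lambda^2A^{t+1}_{ij}\big]=\text{const}+\theta\lambda^2(1-\lambda)\big(Y_{\{i\}}(U)+Y_{\{j\}}(U)\big),$$
where the constant does not depend on $U$. So one of these two observations serves as $G$.

*Case $|S|\ge2$.* Let $\pi_{jk}=a+\lambda U_{jk}$ be the conditional mean of $U^{t+1}_{jk}$, and put
$$\bar Y_R=\sum_k\prod_{j\in R}\pi_{jk}.$$
Fix $i\in S$, and let $R=S\setminus\{i\}$ and $p=|R|$. By the minimality of $S$, the value $\bar Y_R$ is the same for $U$ and $V$, while $\bar Y_S$ differs by at least $\lambda^{|S|}$.

Consider the joint cumulant of $(A^{t+1}_{ij})_{j\in R}$. It involves only products of distinct observations, so the noise does not affect it. It is additive over the independent columns. In column $k$, the variables $(U^{t+1}_{ik}U^{t+1}_{jk})_{j\in R}$ have the same multilinear moments as $(\pi_{jk}U^{t+1}_{ik})_{j\in R}$. The cumulant therefore equals
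$$\sum_k\kappa_p(\pi_{ik})\prod_{j\in R}\pi_{jk}=\alpha_0\bar Y_R+\alpha_1\bar Y_S .$$
Here $\kappa_p(x)$ is the $p$-th cumulant of Bernoulli$(x)$, and $\alpha_0+\alpha_1x$ interpolates it at the two possible values $a$ and $1-1/m$ of $\pi_{ik}$.

If $p=1$, then $\alpha_1=1$. If $p\ge2$, then $\kappa_p(x)=x+O(x^2)$ and $|\kappa_p(1-x)|=|\kappa_p(x)|$. Since $a\le1/(2m)$, we get $|\alpha_1|\ge1/(3m)$.

So the two cumulants differ by at least $n^{-O(1)}$. A cumulant is a fixed polynomial in the moments, which have size $n^{O(1)}$. Hence one of those moments differs by at least $n^{-O(1)}$. ∎

*Proof of Theorem 1(a).* Write $\mathcal F_t=(A^0,\dots,A^t)$ and $N_t=(A^{t+1},A^{t+2})$. By the chain rule for mutual information,
$$\sum_{t\text{ even},\ t\le T-2}I(U^0;N_t\mid\mathcal F_t)\le H(U^0)\le nr .$$
Let $t=t_0$ index the smallest term.

By Proposition 1, repeated tracking very likely computes $U^t$ from $(U^0,\mathcal F_t)$. Fano's inequality gives $H(U^t\mid U^0,\mathcal F_t)=n^{-\omega(1)}$. Therefore
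$$J:=I(U^t;N_t\mid\mathcal F_t)\le I(U^0;N_t\mid\mathcal F_t)+H(U^t\mid U^0,\mathcal F_t)\le\frac{3nr}T+n^{-\omega(1)} .$$

Let $\bar P$ be the law of $N_t$ given $\mathcal F_t$. By the Markov property, $J=\mathbb E\,\mathrm{KL}(P_{U^t}\|\bar P)$. The posterior sample $V$ has the same joint law with $\mathcal F_t$ as $U^t$ has. Pinsker's inequality and the triangle inequality thus give
$$\mathbb E\,\mathrm{TV}(P_{U^t},P_V)\le\sqrt{2J}.$$
By Lemmas 5 and 6 and Markov's inequality, $V$ is a column permutation of $U^t$ except with probability $n^{c_1}\sqrt{2J}+o(1)$. This tends to $0$ when $T\ge n^c$ with $c=2c_1+4+1/\delta$.

Problem (1) is equivariant under column permutations. The membership chains are stationary and reversible, so Proposition 1 also holds backward in time. A union bound over the $T$ steps shows that tracking from $V$ recovers every cover, with the same permutation throughout. ∎

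### D. Proofs of Theorem 1(b) and Theorem 2

Both follow from one counting bound.

**Lemma 7.** *Let $X$ be a discrete random variable whose realized value has probability at most $e^{-L}$, except on an event of probability $o(1)$. Let $O$ be an observation in $\mathbb Z^N$ or $\mathbb R^N$ whose conditional mass function or density given $X$ is at most $\alpha^N$. Suppose $\mathbb E\|O\|_1\le Ng$ with $g\ge1$. Then any estimator of $X$ from $O$ succeeds with probability at most*
$$o(1)+e^{-L}\big(O(\alpha g\log n)\big)^N.$$
*The same holds with side information, if the mass and density bounds hold conditionally on it.*

*Proof.* By Markov's inequality, $\|O\|_1\le Ng\log n$ with probability $1-o(1)$. This ball has volume, and number of lattice points, at most $(O(g\log n))^N$. At each of its points the estimator names one value of $X$. Outside the exceptional event, that value contributes joint mass or density at most $e^{-L}\alpha^N$. ∎

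*Proof of Theorem 1(b).* Let $r=xr^*$ with $x\ge1+\varepsilon$, and reveal $(U^0,A^0)$. The columns of $U^0$ are very likely distinct. In that case exact recovery determines the labelled sequence $X=(U^1,\dots,U^T)$.

Put $N=T\binom n2$. The numbers of joins and of departures in any one step are each Binomial$(nr,\theta/m)$. Summing their mean absolute deviations shows that both totals are $(1+o(1))Tnr\theta/m$ in probability. Given $U^0$, the probability of $X$ is at most $a^{\#\text{joins}}\,m^{-\#\text{departures}}$. So we may take
$$L=(1-o(1))\frac{Tnr\theta}m\log\frac{m^2}\theta=(1-o(1))\,xNC .$$

Let $O$ list the increments of the observations. An increment of $Y_{ij}$ is a sum of $r$ independent centered terms, so
$$\mathbb E(Y^{t+1}_{ij}-Y^t_{ij})^2\le4r\theta^2/m\le g_0^2,\qquad g_0:=\sqrt{xK\log n}.$$
Lemma 7 applies with the following parameters.

- *Exact counts:* $\alpha=1$ and $g=g_0$. This also covers the third channel when $w\le\sqrt M$, since exact counts can simulate it.
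- *Gaussian noise:* $\alpha=1/\sigma$ and $g=g_0+2\sigma$.
- *Unweighted graphs with $w>\sqrt M$:* the edge counts are sufficient statistics. They are binomial with parameter in $[\frac14,\frac34]$, so $\alpha=O(M^{-1/2})$ and $g=\sqrt M+Mg_0/w$.

In each case $\alpha g=O(g_0/\sigma)$. The success probability is therefore at most
$$o(1)+\exp\Big(N\Big[-(1-o(1))\,xC+C+\tfrac12\log x+O(\log\log n)\Big]\Big)=o(1).\qquad∎$$

*Proof of Theorem 2.* Let $r=xr_0$ and $N=\binom n2$. All snapshots can be simulated from $Y^0$, so take $O=(Y^0_{ij}-\lfloor r\theta^2\rfloor)_{i<j}$. Then $\alpha=1$ and $g=1+\theta\sqrt r=O(\sqrt{xK\log n})$.

Let $X$ be $U^0$ up to column permutation. With probability $1-o(1)$, its realized value has probability at most $r!\,e^{-(1-o(1))nrH(\theta)}$. Since $\log r=o(K)$, we may take $L=(1-o(1))\,xN\cdot\frac12\log K$. For $x\ge1+\varepsilon$, the bound of Lemma 7 tends to $0$. ∎
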